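# Nonlinear polar iteration with unbounded gaps between updates: generic convergence and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Tucker approximation leads to coupled matrix equations that can be solved by a power-like iteration normalized by the polar decomposition. Dong, Jiang and Chu established generic convergence for two factors updated in strict alternation. This paper treats $k$ factors and orders in which a factor may wait arbitrarily long. Cut the order into rounds, each containing every factor, and let $n_j$ be the length of the $j$th round. For a generic data matrix of full column rank, the factors converge to a solution from every starting point in three cases: $k=2$ with no restriction on $n_j$, $k=3$ with $n_j=o(j^2)$, and any $k$ with $\sum 1/n_j=\infty$. The path has finite length, and convergence is linear in the number of rounds. For $k\ge4$ the last condition is sharp. On a nonempty open set of data, whenever $\sum 1/n_j<\infty$, the iteration diverges for some starting point and some order with rounds no longer than $n_j$. For $k=3$, divergence on an open set occurs with exponentially growing rounds, and the exact threshold remains open.

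## 1 Introduction

Write $\mathcal S(p,q)$ for the set of real $p\times q$ matrices with orthonormal columns, and $\llbracket k\rrbracket=\{1,\dots,k\}$. Fix $k\ge2$, sizes $1\le q_i<p_i$, and a matrix $\Omega\in\mathbb R^{m\times N}$, where $N=p_1\cdots p_k$. For $Q=(Q_1,\dots,Q_k)$ with $Q_i\in\mathcal S(p_i,q_i)$, put $\Pi_i=Q_iQ_i^\top$, $W=\Omega^\top\Omega$, and

$$g(Q):=\tfrac12\|\Omega(Q_k\otimes\cdots\otimes Q_1)\|_F^2=\tfrac12\langle W,\Pi_k\otimes\cdots\otimes\Pi_1\rangle=\tfrac12\langle\mathcal A_i(Q),\Pi_i\rangle. \tag{1}$$

Here $\mathcal A_i(Q)$ is the symmetric positive semi-definite matrix obtained by contracting $W$ with all $\Pi_l$, $l\ne i$. The critical points of $g$ are the solutions of

$$\mathcal A_i(Q)Q_i=Q_iP_i,\qquad i\in\llbracket k\rrbracket, \tag{2}$$

where each right-hand side is a polar decomposition. An *update* of factor $i$ replaces $Q_i$ by the orthonormal polar factor of $\mathcal A_i(Q)Q_i$. Our question is in which orders the updates may be applied without losing convergence.

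The question comes from the Tucker nearest problem, which amounts to maximizing (1) with $m=1$. Larger $m$ corresponds to leaving some modes uncompressed or holding their factors fixed. Dong, Jiang and Chu [4] proposed to improve two factors at a time by an inner iteration and then to change the pair. Their main result [4, Theorem 3 and Corollary 4] is that the inner iteration converges for generic data. That is the case $k=2$, $m\ge N$, with the order $1,2,1,2,\dots$. In the complete method the other factors wait while an inner iteration runs, and the waits grow if the inner iterations are lengthened.

To measure the waits, cut the order into consecutive *rounds*, each containing every index at least once. Let $n_j$ be the number of updates in the $j$th round.

Bounded rounds are well understood. The cyclic method goes back to Kroonenberg and de Leeuw [7] and was recently reanalyzed by Li, Wang and Yang [9]. Li and Zhang [8] proved its convergence for any $k$ without genericity, provided that the matrices being decomposed stay uniformly of full rank. They also obtained a linear rate under a nondegeneracy assumption. Generic nondegeneracy was studied in [3] and used for a related polar method in [6]. The nonconvex theory of Xu and Yin [12] allows the order to vary but keeps the rounds bounded. These results do not cover deterministic orders with unbounded rounds.

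Let $d_i=q_i(p_i-q_i)$ and $d=\sum_i d_i$. Our generic results assume

$$m\prod_{l\ne i}q_l\ \ge\ p_i+d-d_i,\qquad i\in\llbracket k\rrbracket. \tag{3}$$

This holds whenever $m\ge N$. It also holds for some problems with $m=1$, such as $k=4$, $p_i=20$, $q_i=7$. For generic $\Omega$, Theorem 1 gives convergence from every starting point, with finite length and a linear rate per round, under the conditions in the middle column below. Theorem 3 gives the last column, for a suitable starting point and order. Both apply to all sizes $p_i,q_i$.

| Factors | Convergence for generic $\Omega$, assuming (3) | Divergence on an open set of $\Omega$, assuming $m\ge N$ |
|---|---|---|
| $k=2$ | all $n_j$ | impossible |
| $k=3$ | $\sum1/n_j=\infty$; also $n_j=o(j^2)$ if $m\ge N$ | $n_j=O(b^j)$, for any given $b>1$ |
| $k\ge4$ | $\sum1/n_j=\infty$ | within any bounds $n_j\ge k$ with $\sum1/n_j<\infty$ |

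In particular, strict alternation can be removed from the theorem of [4] altogether. For two factors we even bound the path length independently of the starting point and the order. Genericity is needed here (Example 1), although for data of full column rank it can be dropped when the rounds grow more slowly than every power of $j$ (Theorem 2).

Three ideas have earlier sources. The condition $\sum1/n_j=\infty$ is that of the quasi-cyclic orders of Tseng and Bertsekas [11] in convex programming. The induction in Lemma 4 adapts an idea used for unrestricted products of linear projections [5]. Motion along nearly flat coordinate directions also drives Powell's cycling examples [10] for exact coordinate search.

## 2 Basics

Matrix norms are Frobenius norms. A property is *generic* if it holds outside a semialgebraic set of lower dimension, and hence outside a closed set of measure zero. We use the standard dimension theory of semialgebraic sets and the semialgebraic Sard theorem [2].

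### 2.1 Orbits and gradients

The function $g$ depends only on the *orbit* $x=(x_1,\dots,x_k)$ of $Q$, where $x_i$ is the range of $Q_i$. The orbits form a product $\mathcal M=\mathcal M_1\times\cdots\times\mathcal M_k$ of Grassmann manifolds, of dimension $d$. The distance between two orbits is the least distance between representatives.

The partial Riemannian gradients of $g$ are

$$G_i=(I-\Pi_i)\mathcal A_iQ_i .$$

Their norms depend only on the orbit. Write $G_S=(G_i)_{i\in S}$ for $S\subset\llbracket k\rrbracket$, and $G=G_{\llbracket k\rrbracket}$. Then (2) is equivalent to $G=0$. At a critical orbit, let $H_S$ be the Hessian of $g$ with respect to the components in $S$.

### 2.2 Generic nondegeneracy

Any subset of the factors may be the only one active for a long time. We therefore need all the matrices $H_S$ to be nonsingular.

**Lemma 1** *Assume (3). For generic $\Omega$, every $\mathcal A_i(Q)$ is positive definite, and at every critical orbit $H_S$ is nonsingular for all nonempty $S$. In particular, there are finitely many critical orbits.*

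*Proof* For $v\ne0$, the equation $v^\top\mathcal A_iv=0$ says that

$$\Omega(Q_k\otimes\cdots\otimes v\otimes\cdots\otimes Q_1)=0,$$

with $v$ in place of $Q_i$. These are $m\prod_{l\ne i}q_l$ independent linear conditions on $\Omega$. The line through $v$ and the subspaces $x_l$, $l\ne i$, range over a manifold of dimension $p_i-1+d-d_i$. The first assertion follows from (3).

Next fix an orbit $x$. After orthogonal changes of basis, $Q_i=[I,0]^\top$ for all $i$. Regard $\Omega$ as a tensor of order $k+1$. For $T\subset\llbracket k\rrbracket$, let $\Omega_T$ be the block in which the $i$th index exceeds $q_i$ exactly when $i\in T$. Let $C_i$ and $E_i$ be the mode-$i$ unfoldings of $\Omega_\emptyset$ and $\Omega_{\{i\}}$. Then $Q_i^\top\mathcal A_iQ_i=C_iC_i^\top$, and $x$ is critical exactly when $E_iC_i^\top=0$ for all $i$.

By the first assertion, we need only consider blocks $\Omega_\emptyset$ for which all $C_i$ have full row rank. Fix such a block. Criticality confines the remaining blocks to a linear subspace of codimension $d$, on which $\det H_S$ is a polynomial. At the origin of this subspace, in the coordinates given by the ranges of $[I,X_i^\top]^\top$,

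$$g=g(x)-\tfrac12\sum_i\|X_iC_i\|^2+O(\|X\|^4).$$

There $H_S$ is negative definite, so the polynomial is not identically zero.

For each $x$, the matrices $\Omega$ under consideration that make $x$ critical with some $H_S$ singular thus form a set of dimension at most $mN-d-1$. The union of these sets over $x\in\mathcal M$ has dimension less than $mN$. Finally, nondegenerate critical orbits are isolated and $\mathcal M$ is compact. $\square$

### 2.3 Pairs of partially critical orbits

For three factors we also need to control pairs of orbits that share the critical point equations between them.

**Lemma 2** *Let $k=3$ and $m\ge N$. For generic $\Omega$ there are a finite set $V\subset\mathbb R$ and a constant $C$ with the following property. If $\{i,i',i''\}=\llbracket3\rrbracket$ and $x,x'\in\mathcal M$ differ at most in component $i$, then*

$$\operatorname{dist}(g(x),V)\le C\big(\|G_i(x)\|+\|G_i(x')\|+\|G_{i'}(x)\|+\|G_{i''}(x')\|\big). \tag{4}$$

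*Proof* The map $\Omega\mapsto W$ is a submersion at matrices of full column rank, so it suffices to treat generic symmetric $W$. Take $(i,i',i'')=(1,2,3)$ and write $x=(u,y)$, $x'=(u',y)$. Consider the vector field

$$\Phi(u,u',y)=\big(G_1(u,y),\,G_1(u',y),\,G_2(u,y),\,G_3(u',y)\big)$$

on $\mathcal M_1\times\mathcal M_1\times\mathcal M_2\times\mathcal M_3$. We show that generically all its zeros are nondegenerate. By compactness they are then finite in number, and the distance to them is at most $C\|\Phi\|$. This gives (4), with $V$ consisting of the values of $g(u,y)$ at the zeros for all six choices of indices.

Adding a term $I\otimes I\otimes Z$ to $W$ can change $\mathcal A_1$ by any symmetric matrix. It changes $\mathcal A_2$ and $\mathcal A_3$ by multiples of the identity, so it leaves $G_2$ and $G_3$ unchanged. The other two positions behave in the same way. Hence, for fixed $(u,u',y)$, the linear map

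$$W\mapsto\big(\mathcal A_1(y),\,G_2(u,y),\,G_3(u',y)\big) \tag{5}$$

is onto.

At a zero of $\Phi$, both $u$ and $u'$ are invariant under $A=\mathcal A_1(y)$. Call such a triple $(A,u,u')$ *good* if all eigenvalues of $A$ are simple or double, and $u,u'$ meet each two-dimensional eigenspace in two lines that are neither equal nor orthogonal.

An eigenvalue of multiplicity $\ell$ imposes $\ell(\ell+1)/2-1$ conditions on a symmetric matrix. A pair of subspaces of its eigenspace has at most $2\lfloor\ell^2/4\rfloor$ parameters. These numbers agree for $\ell=1,2$, and the first is larger for $\ell\ge3$. For $\ell=2$, the pairs excluded by goodness have at most one parameter. So the triples that are not good form a set of dimension less than $p_1(p_1+1)/2$.

Choosing $y$ adds $d_2+d_3$ parameters, and (5) then imposes $p_1(p_1+1)/2+d_2+d_3$ conditions on $W$. Consequently, for generic $W$, every zero of $\Phi$ gives a good triple.

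At such a zero, the derivative of $\Phi$ with respect to $(W,u,u',y)$ is onto. Indeed, the last two components can be varied freely through $W$ without affecting the first two. Varying $u$ produces, in the first component, the range of the Hessian of $\frac12\langle A,\Pi_1\rangle$. This range misses only the rotations within the two-dimensional eigenspaces. The same holds for $u'$ and the second component.

In one of these eigenspaces, let the two lines have angles $\phi,\phi'$. A traceless symmetric change of $A$ supported there has two parameters. It changes the two missing components by the inner products of the parameter vector with $(\cos2\phi,-\sin2\phi)$ and $(\cos2\phi',-\sin2\phi')$. These vectors are independent because $\sin2(\phi-\phi')\ne0$. Surjectivity follows.

The zeros $(W,u,u',y)$ with surjective derivative form a manifold. Sard's theorem, applied to its projection onto $W$, finishes the proof. $\square$

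## 3 Numerical method

Given a starting point $Q_{[0]}$ and an order $i_0,i_1,\dots$ in which every index occurs infinitely often, the iteration is

$$[Q_{i,[s+1]},P_{[s+1]}]=\operatorname{poldec}\big(\mathcal A_i(Q_{[s]})Q_{i,[s]}\big),\qquad i=i_s, \tag{6}$$

with the other factors unchanged.

Throughout this section all $\mathcal A_i(Q)$ are assumed positive definite. By compactness they are then uniformly so. This assumption holds for every $\Omega$ of full column rank and, by Lemma 1, for generic $\Omega$ under (3). Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\Omega$ and the sizes.

Put $\Delta_s=Q_{[s+1]}-Q_{[s]}$ and $g_s=g(Q_{[s]})$. The *length* and the *gain* of the segment of steps $a\le s<b$ are

$$L(a,b)=\sum_{a\le s<b}\|\Delta_s\|,\qquad \Gamma(a,b)=g_b-g_a.$$

### 3.1 Convergence of objective values

The following one-step estimates are of a familiar kind; compare [4, 8].

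**Lemma 3** *With $i=i_s$, the quantities $\|\Delta_s\|$, $\|G_i(Q_{[s]})\|$ and $\|\Pi_{i,[s+1]}-\Pi_{i,[s]}\|$ are bounded by constant multiples of one another. Moreover, $g_{s+1}-g_s\ge c\|\Delta_s\|^2$.*

*Proof* Write the step as $AQ=Q^+P$ and put $\Delta=Q^+-Q$. The eigenvalues of $P=(Q^\top A^2Q)^{1/2}$ lie between the extreme eigenvalues of $A$. The symmetric parts of $(Q^+)^\top\Delta$ and $Q^\top\Delta$ are $\frac12\Delta^\top\Delta$ and $-\frac12\Delta^\top\Delta$. Hence

$$g_{s+1}-g_s\ge\langle AQ,\Delta\rangle=\tfrac12\langle P,\Delta^\top\Delta\rangle\ge c\|\Delta\|^2,$$

and also

$$\langle AQ,\Delta\rangle=\langle G_i,\Delta\rangle-\tfrac12\langle Q^\top AQ,\Delta^\top\Delta\rangle\le\|G_i\|\,\|\Delta\|.$$

Thus $\|\Delta\|\le C\|G_i\|$. The identity $G_i=(\Pi^+-\Pi)Q^+P$ and the bound $\|\Pi^+-\Pi\|\le2\|\Delta\|$ complete the comparison. $\square$

It follows that $g_s$ increases to a limit $g_\infty$ and that $\Delta_s\to0$. By the Cauchy–Schwarz inequality,

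$$L(a,b)^2\le C(b-a)\,\Gamma(a,b). \tag{7}$$

Since $G_i$ is Lipschitz, whenever $i$ occurs among $i_a,\dots,i_{b-1}$ we also have

$$\|G_i(Q_{[t]})\|\le C\,L(a,b),\qquad a\le t\le b. \tag{8}$$

Let round $j$ consist of the steps $t_j\le s<t_{j+1}$, and put $e_j=g_\infty-g_{t_j}$. Combining (7) and (8) gives

$$\|G(Q_{[t_j]})\|^2\le C\,n_j\,(e_j-e_{j+1}). \tag{9}$$

### 3.2 Summable increments

Near a solution of a generic problem, the factor $b-a$ in (7) can be removed, whatever the order.

**Lemma 4** *Let $\Omega$ satisfy the conclusions of Lemma 1. Each critical orbit has a neighborhood $U$ such that*

$$L(a,b)\le C\,\Gamma(a,b)^{1/2} \tag{10}$$

*whenever the orbits of $Q_{[a]},\dots,Q_{[b]}$ lie in $U$.*

*Proof* For nonempty $S$, use local product coordinates $x=(x_S,y)$. Since $H_S$ is nonsingular, the equation $G_S=0$ has a unique local solution $x_S=\psi_S(y)$, and $\|x_S-\psi_S(y)\|\le C\|G_S(x)\|$. Put $v_S(y)=g(\psi_S(y),y)$. By Taylor's formula,

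$$|g(x)-v_S(y)|\le C\|G_S(x)\|^2. \tag{11}$$

Choose $U$ so that (11) holds on $U$ for all $S$.

We argue by induction on the size of the set $S$ of indices used in the segment. The empty case is trivial. Starting at $a$, repeatedly cut off the shortest piece that contains all indices of $S$. The final remainder, possibly empty, uses fewer indices and satisfies (10) by induction.

Each complete piece consists of a segment with fewer indices followed by one step. By induction and Lemma 3, its length $L_l$ and gain $\Gamma_l$ satisfy $L_l\le C\Gamma_l^{1/2}$.

The variable $y$ is constant throughout the segment. Let $z_l$ and $z_{l+1}=z_l+\Gamma_l$ be the values of $g-v_S(y)$ at the ends of the $l$th piece. By (8) and (11), both are at most $CL_l^2\le C\Gamma_l$ in absolute value. Therefore

$$\Gamma_l^{1/2}\le C\int_{z_l}^{z_{l+1}}|z|^{-1/2}\,dz.$$

The intervals of integration are adjacent and have total length at most $\Gamma(a,b)$. The integral of $|z|^{-1/2}$ over any interval of length $\Gamma$ is at most $3\Gamma^{1/2}$. Summing proves (10). The constant is enlarged only $k$ times in the induction. $\square$

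The critical orbit in Lemma 4 may be a saddle. The next lemma removes the need to know in advance that the iterates stay near it.

**Lemma 5** *Under the same hypothesis there is $\varepsilon>0$ such that (10) holds whenever $\Gamma(a,b)\le\varepsilon$ and $\|G(Q_{[t]})\|\le\varepsilon$ for some $t\in[a,b]$.*

*Proof* Choose $r>0$ so that Lemma 4 applies on the closed ball of radius $3r$ about each critical orbit. Choose $\varepsilon$ so small that $\|G\|\le\varepsilon$ places an orbit within $r$ of a critical one. Require also that a single step with gain at most $\varepsilon$, and any segment with gain at most $\varepsilon$ that satisfies (10), have length at most $r$.

Starting from $t$, enlarge the time interval one step at a time in either direction. As long as its orbits lie in the ball of radius $3r$, Lemma 4 places them in the ball of radius $2r$. The next orbit then lies in the larger ball. Thus all of $[a,b]$ is reached. $\square$

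### 3.3 Convergence of iterates

We can now prove the main result.

**Theorem 1** *Assume (3) and let $\Omega$ be generic. There is $\rho\in(0,1)$ with the following property. Take any starting point and any order, cut into rounds of lengths $n_j$, for which one of these conditions holds:*

*(a) $k=2$;*

*(b) $k=3$, $m\ge N$, and $\limsup_{j\to\infty}\,j\sum_{l\ge j}1/n_l=\infty$, as is the case if $n_j=o(j^2)$;*

*(c) $\sum_j1/n_j=\infty$.*

*Then $\sum_s\|\Delta_s\|<\infty$, the iterates (6) converge to a solution $Q^*$ of (2), and*

$$\sup_{s\ge t_j}\|Q_{[s]}-Q^*\|=O(\rho^j).$$

*The implied constant may depend on the starting point and the order. In case (a), $\sum_s\|\Delta_s\|$ has a bound that depends on neither.*

*Proof* Suppose first that

$$\liminf_{s\to\infty}\|G(Q_{[s]})\|=0. \tag{12}$$

Lemma 5 gives $L(a,\infty)\le C(g_\infty-g_a)^{1/2}$ for all large $a$. So the iterates converge, and their limit is critical by (12). For large $j$, use (11) with $S=\llbracket k\rrbracket$, then (8) and (10), to obtain

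$$e_j\le C\|G(Q_{[t_j]})\|^2\le C\,L(t_j,t_{j+1})^2\le C(e_j-e_{j+1}).$$

Thus $e_{j+1}\le\rho^2e_j$, with $\rho<1$ independent of the starting point and the order. The rate follows from $L(t_j,\infty)\le Ce_j^{1/2}$.

We next verify (12). In case (a) there are infinitely many $s$ with $i_s\ne i_{s+1}$. Along these, (8) gives $\|G(Q_{[s]})\|\le CL(s,s+2)\to0$.

In the other cases, suppose that (12) fails. Then (9) implies

$$\sum_{l\ge j}1/n_l=O(e_j). \tag{13}$$

This contradicts (c). To contradict (b), it suffices to show that $e_j=O(1/j)$.

In round $j$, take a shortest segment containing all three indices. Its first and last indices each occur in it only once, so it has the form $i',i,\dots,i,i''$. Let $x$ and $x'$ be the orbits just before and just after the run of updates of factor $i$.

Each of the four gradients in (4) is now evaluated immediately before or after an update of the corresponding factor. By (7) and (8), applied to that single step, each has norm at most $C(e_j-e_{j+1})^{1/2}$. Lemma 2 yields

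$$\operatorname{dist}(g(x),V)\le C(e_j-e_{j+1})^{1/2}.$$

Letting $j\to\infty$ shows that $g_\infty\in V$. For large $j$, it is the point of $V$ nearest to $g(x)$. Since $g_\infty-g(x)\ge e_{j+1}$, we get $e_j\ge e_{j+1}+ce_{j+1}^2$. Unless $e_j$ is eventually zero, this gives

$$\frac1{e_{j+1}}-\frac1{e_j}\ge\frac{c}{1+ce_{j+1}}.$$

Hence $e_j=O(1/j)$, as required.

It remains to prove the uniform bound in case (a). By (7) and (8), there is $\varepsilon'\in(0,\varepsilon]$ such that Lemma 5 applies to every segment with gain at most $\varepsilon'$ that contains a change of index. Any finite run splits into at most $1+\max g/\varepsilon'$ segments with gain at most $\varepsilon'$, separated by single steps. So we need only bound the length of a segment that uses a single index.

On such a segment the matrix $A=\mathcal A_i$ is fixed. The projectors are the values at integers of

$$\Pi(t)=Y(Y^\top Y)^{-1}Y^\top,\qquad Y=A^tQ_i.$$

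By Cramer's rule, each entry of $\Pi'(t)$ is a quotient whose numerator is a real exponential sum in $t$, with a number of terms bounded in terms of $p_i$. A nonzero sum of $n$ real exponentials has fewer than $n$ real zeros. Each entry of $\Pi(t)$ therefore has a bounded number of monotone pieces, and it lies in $[-1,1]$. Its total variation is bounded in terms of $p_i$, and Lemma 3 bounds the length. $\square$

The two-level method that motivates [4] is a special case.

**Corollary 1** *Assume (3) and let $\Omega$ be generic. Fix a list of pairs of indices covering $\llbracket k\rrbracket$. In the $j$th pass through the list, apply between $1$ and $l_j$ alternating sweeps to each pair. If $\sum1/l_j=\infty$, for instance if $l_j=O(j\log j)$, then the factors converge from every starting point to a solution of (2), linearly in the number of passes.*

For slowly growing rounds, the Łojasiewicz argument of [1] can replace genericity.

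**Theorem 2** *Let $\Omega$ be any matrix for which all $\mathcal A_i(Q)$ are positive definite. If $n_j=O(j^\gamma)$ for every $\gamma>0$, then $\sum_s\|\Delta_s\|<\infty$ and the iterates converge to a solution of (2).*

*Proof* Here constants may depend on the run. We may assume that all $e_j>0$, since otherwise the iterates are eventually constant. The function $g$ is analytic on a compact manifold. The Łojasiewicz inequality therefore provides $\beta\in(\frac12,1)$ such that $|g-g_\infty|^\beta\le C\|G\|$ whenever $g$ is close to $g_\infty$. By (9), for large $j$,

$$e_{j+1}^{1-2\beta}-e_j^{1-2\beta}\ge(2\beta-1)e_j^{-2\beta}(e_j-e_{j+1})\ge c/n_j.$$

Thus $e_j=O(j^{-(1-\gamma)/(2\beta-1)})$ for each $\gamma\in(0,1)$. By (7), $L(t_J,t_{2J})^2\le CJ^{1+\gamma}e_J$, which is bounded by a negative power of $J$ when $\gamma$ is small. Summing over $J=1,2,4,\dots$ gives finite length. The limit is critical by (8). $\square$

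## 4 Examples of divergence

We test the two main hypotheses of Theorem 1 in turn. First, genericity cannot be omitted from case (a), even when $W$ is positive definite.

**Example 1** Let $p_1=p_2=3$ and $q_1=q_2=1$, and call the two unit vectors $x$ and $y$. Take

$$2g=12\|x\|^2\|y\|^2-4x_3^2\|y\|^2-(4y_2^2+2y_3^2)\|x\|^2+x_2^2y_3^2+2(x_1y_1)(x_3y_2).$$

This comes from a matrix $W$ with diagonal entries at least $4$ and one pair of off-diagonal entries equal to $1$. So $W$ is positive definite. We have

$$\mathcal A_1=(12-4y_2^2-2y_3^2)I+\begin{bmatrix}0&0&y_1y_2\\0&y_3^2&0\\y_1y_2&0&-4\end{bmatrix},\qquad
\mathcal A_2=(12-4x_3^2)I+\begin{bmatrix}0&x_1x_3&0\\x_1x_3&-4&0\\0&0&x_2^2-2\end{bmatrix}.$$

Start with positive vectors for which $2g\ge11.99$. Both properties persist. Since $12-2g\ge3x_3^2+3y_2^2+y_3^2$, the entries $x_3,y_2,y_3$ stay small.

Put $\lambda=\sqrt{4+y_1^2y_2^2}-2$, so that $0<\lambda\le y_2^2/4$. Repeated updates of $x$ alone send $x_2$ to $0$ if $y_3^2<\lambda$, and to $1$ if $y_3^2>\lambda$. Either inequality can be reached from any of our states:

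- Repeated updates of $y$ alone send $y_3$ to zero and $y_1y_2$ to a positive limit. Eventually $y_3^2<\lambda$.
- An update of $x$ gives $x_3^+\le(8x_3+y_2)/11.99$. An update of $y$ gives $y_2^+\le(8y_2+x_3)/11.99$ and $y_3^+\ge0.8y_3$. Under strict alternation, $\max(x_3,y_2)$ is thus multiplied by at most $0.76$ per sweep. So $y_2/y_3\to0$, and eventually $y_3^2>\lambda$.

Concatenating these finite runs gives an order for which $x_2<1/4$ and $x_2>3/4$ both occur infinitely often. The orbits do not converge.

Second, with three or more factors, genericity no longer protects against long rounds.

**Theorem 3** *Let $m\ge N$, with arbitrary sizes $1\le q_i<p_i$.*

*(a) If $k\ge4$, there is a nonempty open set of matrices $\Omega$ of full column rank with the following property. For every sequence of integers $n_j\ge k$ with $\sum1/n_j<\infty$, there are a starting point and an order with rounds of lengths at most $n_j$ such that the orbits do not converge and no accumulation point solves (2).*

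*(b) If $k=3$ and $b>1$, there is a nonempty open set of matrices $\Omega$ of full column rank for which the same failure occurs with rounds of length $O(b^j)$.*

In the construction, the first factor travels slowly along an arc on which $g$ is almost constant. Each other factor is nearly stationary at only one point of the arc, its *station*, and is updated only there. Its small change steers the first factor to the next station.

*Proof* **The data.** Put $h=k-1$. The indices $2,\dots,k$ are read cyclically, so that $2$ follows $k$. Let $\kappa=1$ in case (a) and $\kappa=\sqrt b$ in case (b). Define vectors in $\mathbb R^2$ by

$$v_i=\big(i-1,(i-1)^2\big)\quad(2\le i<k),\qquad v_k=(-1,1),\qquad w_i=v_i-\kappa v_{i-1}.$$

The first coordinate of each $w_i$ is nonzero, and $w_i,w_{i+1}$ are linearly independent. In case (a) this holds because the $v_i$ are at least three distinct points of a parabola. In case (b) the two vectors are $(\pm(1+\kappa),1-\kappa)$.

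For $\xi\in\mathbb R^2$ write

$$\xi[\theta]=\xi_1\cos\theta-\xi_2\sin\theta,\qquad Z(\xi)=\begin{bmatrix}\xi_2&\xi_1\\ \xi_1&-\xi_2\end{bmatrix}.$$

Choose $\omega\in(0,1)$ so that no $v_i[\theta]$ or $w_i[\theta]$ vanishes on $[-\omega,\omega]$. Fix stations $-\omega<\alpha_2<\dots<\alpha_k<\omega$. On this interval $v_i[\theta]$ has the sign of $\alpha_{i+1}-\alpha_i$. Put $\sigma_i=w_i[\alpha_i]\ne0$.

In each $\mathcal M_i$, with $q=q_i$, consider the circle of subspaces

$$\operatorname{span}\big\{\mathbf e_1,\dots,\mathbf e_{q-1},\ \cos\tfrac\theta2\,\mathbf e_q+\sin\tfrac\theta2\,\mathbf e_{q+1}\big\}. \tag{14}$$

We call $\theta$ the angle. The linear map $\chi(\Pi)=(2\Pi_{q,q+1},\,\Pi_{qq}-\Pi_{q+1,q+1})$ equals $(\sin\theta,\cos\theta)$ on this circle. Let $D_i=\operatorname{diag}(I_{q_i-1},0_2,-I_{p_i-q_i-1})$, and set

$$f=\sum_{i=1}^k\langle D_i,\Pi_i\rangle+\sum_{i=2}^k\big(\chi_2(\Pi_i)+\chi_1(\Pi_i)\varphi_i\big),\qquad
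\varphi_i=\big\langle w_i,\chi(\Pi_1)-(\sin\alpha_i,\cos\alpha_i)\big\rangle .$$

This function is affine in each projector, and the traces of the projectors are fixed. Hence $f=\langle F,\Pi_k\otimes\cdots\otimes\Pi_1\rangle$ for a symmetric matrix $F$.

We take $W=I+\delta\tilde F$, where $\delta>0$ is small and fixed and $\tilde F$ ranges over a small neighborhood of $F$. These positive definite matrices give a nonempty open set of $\Omega$. Then

$$\mathcal A_i=\Big(\prod_{l\ne i}q_l\Big)I+\delta B_i,$$

where $B_i$ is the corresponding contraction of $\tilde F$. For $\tilde F=F$, up to a multiple of the identity, $B_i$ is $D_i$ with its zero block replaced by

$$Z\Big(\sum_{l\ge2}\chi_1(\Pi_l)w_l\Big)\quad\text{if }i=1,\qquad Z\big((\varphi_i,1)\big)\quad\text{if }i\ge2 .$$

Use local product coordinates for $y=(x_2,\dots,x_k)$, centered at the point where every angle in (14) is zero. For $y$ near $0$ and $\tilde F$ near $F$, the spectrum of $B_1$ splits into three separated groups. In decreasing order, their invariant subspaces $E_+,E_0,E_-$ have dimensions $q_1-1$, $2$, $p_1-q_1-1$. The outer two may be trivial. Projecting $\mathbf e_{q_1},\mathbf e_{q_1+1}$ onto $E_0$ and orthonormalizing gives a basis of $E_0$. We obtain three objects that depend smoothly on their arguments and on $\tilde F$:

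- the subspace $u(\theta,y)$, the sum of $E_+$ and the line in $E_0$ with angle $\theta$ in the sense of (14);
- the vector $\xi(y)$ for which $Z(\xi(y))$ is the traceless part of $B_1$ on $E_0$;
- for $i\ge2$, the dominant $q_i$-dimensional invariant subspace $\beta_i(\theta,y)$ of $B_i$ at $(u(\theta,y),y)$.

For $\tilde F=F$, the subspace $\beta_i$ is the point of (14) with angle $\arctan\varphi_i$, and it does not depend on $y$. For this choice let $\Xi=D\xi(0)$ and $b_i=\partial_\theta\beta_i(\alpha_i,0)$, regarded as a vector in $y$-space. Then

$$\xi(0)=0,\qquad\beta_i(\alpha_i,0)=0,\qquad\Xi b_i=\sigma_iw_i .$$

For $\tilde F=F$, the arc $\mathcal C=\{(u(\theta,0),0):|\theta|\le\omega\}$ contains no critical orbit of $f$. Indeed, along it $G_2$ vanishes only at $\alpha_2$, and $G_3$ only at $\alpha_3$. So a fixed neighborhood of $\mathcal C$ contains no critical orbit for any $\tilde F$ near $F$, whatever $\delta$ is.

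From now on, $c$, $C$ and the constants in $O(\cdot)$ depend only on the data fixed above, not on $\delta$. Given $\delta$, choose $r\in(0,\delta]$ and the neighborhood of $F$ so that

$$\|\partial_\theta\beta_i-b_i\|,\quad\|\partial_y\beta_i\|,\quad\|D\xi-\Xi\|\ \le\ \delta\qquad\text{for }|\theta-\alpha_i|\le r,\ \|y\|\le r. \tag{15}$$

We also require that $u$ differ by at most $\delta$ from its value for $F$.

**Runs of one factor.** Fix $y$, and let $x_1$ be at a small distance $\zeta$ from $u(\theta,y)$. Then $x_1$ is the sum of a graph over $E_+$ of slope $O(\zeta)$ and a line spanned by $z_0+z_-$. Here $z_0\in E_0$ is a unit vector with angle $\theta+O(\zeta)$, and $z_-\in E_-$ has norm $O(\zeta)$.

After $t$ updates of factor $1$, the subspace is therefore within $O(\zeta\mu^t)$ of $u(\theta^{(t)},y)$, where $\theta^{(t)}$ is the angle of $\mathcal A_1^tz_0$. The number $\mu=\mu(\delta)<1$ comes from the spectral gaps. If $\mathcal A_1$ equals $\lambda I+\delta Z(\xi)$ on $E_0$, one update changes this angle by

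$$2\arctan\frac{\delta\,\xi[\theta]}{\lambda+\delta(\xi_1\sin\theta+\xi_2\cos\theta)}. \tag{16}$$

Suppose that $\|\xi-\epsilon v_i\|\le\delta^{1/2}\epsilon$ for a small $\epsilon>0$. Then, on $[-\omega,\omega]$, the change (16) has the sign of $\alpha_{i+1}-\alpha_i$, and its size lies between $c\delta\epsilon$ and $C\delta\epsilon$.

A run of a factor $i\ge2$ is ordinary subspace iteration with a spectral gap. After enlarging $\mu<1$ if necessary, $t$ such updates multiply a small distance to the dominant subspace by $O(\mu^t)$.

**The order.** Let $\epsilon_0,\epsilon_1,\dots$ be positive numbers with

$$|\epsilon_{\nu-1}/\epsilon_\nu-\kappa|\le\delta,\qquad\sum_\nu\epsilon_\nu\le\epsilon_*, \tag{17}$$

where $\epsilon_*$ is sufficiently small in terms of $\delta$ and $r$. Let $i(\nu)$ run cyclically through $2,\dots,k$, with $i(0)=k$.

Consider the equations

$$y_i=\beta_i(\vartheta_i,y)\quad(2\le i\le k),\qquad\xi(y)=\epsilon_0v_k.$$

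For $\tilde F=F$ and $\epsilon_0=0$ they are solved by $\vartheta_i=\alpha_i$, $y=0$. Their derivative in $(\vartheta,y)$ is onto there, since the vectors $\Xi b_i$ span $\mathbb R^2$. After shrinking the neighborhood of $F$ and $\epsilon_*$, we obtain a solution with $|\vartheta_i-\alpha_i|\le r/2$ and $\|y\|\le r/2$. For $\nu\le0$ put $y^\nu=y$ and $\theta_\nu=\vartheta_{i(\nu)}$. Start at the orbit $(u(\theta_0,y^0),y^0)$.

Stage $\nu\ge1$ will be a run of factor $1$ ending at an angle $\theta_\nu$, followed by $\lceil1/\epsilon_\nu\rceil$ updates of factor $i=i(\nu)$. Let $y^\nu$ be the resulting value of $y$, and let $\xi^\nu=\xi(y^\nu)$. With $M=3\max_i(1+\|b_i\|)/|\sigma_i|$, we maintain

$$|\theta_\nu-\theta_{\nu-h}|\le M\epsilon_\nu,\qquad\|y^\nu-y^{\nu-1}\|\le M\epsilon_\nu, \tag{18}$$

$$\|y_i^\nu-\beta_i(\theta_\nu,y^{\nu-1})\|\le\delta\epsilon_\nu, \tag{19}$$

$$\|\xi^\nu-\epsilon_\nu v_i\|\le\delta^{1/2}\epsilon_\nu,\qquad|\det(\xi^\nu-\epsilon_\nu v_i,\,w_{i+1})|\le\delta^{3/4}\epsilon_\nu. \tag{20}$$

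The left sides of (18) and (19) vanish for $\nu\le0$, and those of (20) vanish for $\nu=0$. If $M\epsilon_*\le r/2$, then (18) keeps us in the region where (15) holds.

Assume these estimates before stage $\nu$. Since $w_i$ and $w_{i+1}$ are independent, there is a unique $\tau$ for which

$$R:=\xi^{\nu-1}+\tau w_i-\epsilon_\nu v_i$$

satisfies $\det(R,w_{i+1})=0$. By $v_i=\kappa v_{i-1}+w_i$, (17), and the second estimate in (20),

$$\det(R,w_i)=\det(\xi^{\nu-1}-\kappa\epsilon_\nu v_{i-1},\,w_i)=O(\delta^{3/4}\epsilon_\nu).$$

Hence $R=O(\delta^{3/4}\epsilon_\nu)$. The first estimate in (20) now gives $\tau w_i=\epsilon_\nu w_i+O(\delta^{1/2}\epsilon_\nu)$, so $|\tau|\le2\epsilon_\nu$.

At the beginning of the stage, $x_1$ is within $O(\epsilon_\nu)$ of $u(\theta_{\nu-1},y^{\nu-1})$, by the preceding run of factor $1$ and (18). Its angle is near $\alpha_{i-1}$ and, by (16), moves toward $\alpha_i$. Update factor $1$ until the angle first passes $\theta_{\nu-h}+\tau/\sigma_i$. This takes between $c/(\delta\epsilon_\nu)$ and $C/(\delta\epsilon_\nu)$ steps and gives

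$$\theta_\nu-\theta_{\nu-h}=\tau/\sigma_i+O(\delta\epsilon_\nu).$$

At that time the distance from $x_1$ to $u(\theta_\nu,y^{\nu-1})$ is exponentially small in $1/\epsilon_\nu$. So is the error left by the ensuing run of factor $i$. Thus (19) holds when $\epsilon_*$ is small.

Since $y_i^{\nu-1}=y_i^{\nu-h}$, we may subtract (19) at stages $\nu$ and $\nu-h$. Using (15) and the earlier instances of (18), we find

$$y^\nu-y^{\nu-1}=(\tau/\sigma_i)\,b_i+O(\delta\epsilon_\nu).$$

The last two displays prove (18). Applying (15) once more,

$$\xi^\nu=\xi^{\nu-1}+\tau w_i+O(\delta\epsilon_\nu)=\epsilon_\nu v_i+R+O(\delta\epsilon_\nu).$$

Because $R=O(\delta^{3/4}\epsilon_\nu)$ and $\det(R,w_{i+1})=0$, both estimates in (20) follow for small $\delta$. The induction is complete.

All orbits, including those inside the runs, stay within $O(\delta)$ of $\mathcal C$. So no accumulation point is critical. The first factor returns infinitely often to disjoint neighborhoods of the stations $\alpha_2$ and $\alpha_3$, so the orbits do not converge.

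**The lengths of the rounds.** Stage $\nu$ has at most $C_\delta/\epsilon_\nu$ steps, and $h$ consecutive stages form a round. In case (b), take $\epsilon_\nu=\epsilon_0\kappa^{-\nu}$ with $\epsilon_0$ small. Round $j$ then has length $O(\kappa^{2j})=O(b^j)$.

In case (a), fix an integer $J$ and put

$$\epsilon_\nu=hC_\delta\sum_{l\ge1}\frac{(1+\delta)^{-|\nu-l|}}{n_{J+\lceil l/h\rceil}}.$$

Consecutive terms have ratio between $(1+\delta)^{-1}$ and $1+\delta$. Their sum is at most a constant, depending on $\delta$, times $\sum_{j>J}1/n_j$. So (17) holds for large $J$. The term $l=\nu$ shows that the $j$th constructed round has length at most $n_{J+j}$.

Finally, every update is a bijection of $\mathcal M$, because $\mathcal A_i$ is invertible and independent of $x_i$. We may therefore prepend $J$ cyclic sweeps, each of length $k$, and start at the preimage of the orbit chosen above. Every round now has the required length. $\square$

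Theorems 1 and 3 together give an exact criterion.

**Corollary 2** *Let $k\ge4$ and $m\ge N$, and let $n_j\ge k$ be integers. The iteration (6) converges for generic $\Omega$, from every starting point and for every order with rounds of lengths at most $n_j$, if and only if $\sum1/n_j=\infty$.*

## 5 Conclusion

For generic data satisfying (3), the polar iteration converges as soon as one accumulation point is a solution, regardless of the order of the updates. With two factors this always happens if both are updated infinitely often, so the convergence theorem of [4] holds without alternation. With more factors, the iterates can be held on an arc that contains no solution. For $m\ge N$ and at least four factors, the divergence of $\sum1/n_j$ is exactly the condition on the bounds $n_j$ that excludes this generically.

Two cases are not settled here. For three factors and $m\ge N$, the threshold lies between quadratic and exponential growth of the rounds. For $m<N$, we have proved sufficient conditions only.
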